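# Wide-neighborhood predictor-corrector methods for semidefinite optimization beyond the commutative class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kheirfam and Osmanpour gave a wide-neighborhood predictor-corrector method for semidefinite optimization with the iteration bound $\mathcal O(\sqrt{n\kappa_\infty}L)$. Their scaling matrices must make the primal and dual iterates commute, and $\kappa_\infty$ is unbounded over these scalings. We remove $\kappa_\infty$ and admit noncommutative scalings. Throughout, the starting point is strictly feasible and lies in the neighborhood under consideration.

In the same wide neighborhood, a method with a new corrector takes $\mathcal O(\sqrt nL)$ iterations for all scalings $P$ with $H_P(XS)\succeq0$, which include the whole commutative class. In two-sided neighborhoods with eigenvalue ratio bounded by a constant below 9, the same order holds for every Monteiro–Zhang direction, including the Alizadeh–Haeberly–Overton (AHO) direction. The constant 9 cannot be increased. Finally, we give an AHO method that takes $\mathcal O(nL)$ iterations in an enlargement of the one-sided neighborhood $XS+SX\succeq2\tau\mu I$. From the same starting points it takes $\mathcal O(n+\sqrt nL)$ iterations if an upper eigenvalue bound is imposed gradually.

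**Keywords** Semidefinite optimization · Wide neighborhood · Predictor-corrector methods · Monteiro–Zhang family · Polynomial complexity

**Mathematics Subject Classification** 90C22, 90C51

## 1 Introduction

In semidefinite optimization (SDO), a linear function is minimized over an affine section of the cone of positive semidefinite $n\times n$ matrices. A primal-dual interior-point method has to symmetrize the equation $XS=\mu I$ before applying Newton's method. The Monteiro–Zhang (MZ) family does this with the operator

$$H_P(M)=\tfrac12\big(PMP^{-1}+(PMP^{-1})^T\big),$$

where $P$ is nonsingular. The scalings that make $PXSP^{-1}$ symmetric form the *commutative class* [14], which yields the Nesterov–Todd (NT) and Helmberg–Kojima–Monteiro (HKM) directions. The AHO direction [2] corresponds to $P=I$ and generally lies outside this class. We write $L=\ln(\operatorname{Tr}(X^0S^0)/\varepsilon)$ and assume $L\ge1$ and $n\ge2$.

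The predictor-corrector scheme goes back to Mizuno, Todd and Ye [10]. In a small Frobenius-norm neighborhood of the central path, Monteiro [11] proved the bound $\mathcal O(\sqrt nL)$ for the entire MZ family. In wide neighborhoods, Monteiro and Zhang [14] obtained $\mathcal O(n\sqrt{\kappa_\infty}L)$ for the commutative class, where $\kappa_\infty$ bounds the condition number of an operator associated with the scaling. Kojima, Shida and Shindoh [6] proved global and local convergence of a long-step AHO method. We know of no polynomial bound for such a method.

Ai and Zhang [1] found a wide neighborhood in which $\mathcal O(\sqrt nL)$ iterations suffice for monotone linear complementarity problems. Li and Terlaky [8] carried it to SDO with the bound $\mathcal O(\sqrt{n\kappa_\infty}L)$, and Feng and Fang [3] gave a predictor-corrector version. The main theorem of Kheirfam and Osmanpour [5] is the bound $\mathcal O(\sqrt{n\kappa_\infty}L)$ for an NT predictor, a commutative corrector and neighborhood parameters $\tau,\beta\le1/3$. These bounds give $\mathcal O(\sqrt nL)$ for NT and $\mathcal O(nL)$ for HKM. They are not uniform over the commutative class: at $X=S=I$ every $P\succ0$ is in the class, and the condition number in question is $\operatorname{cond}(P)^4$.

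We improve this theorem in three ways, with the neighborhood parameters regarded as fixed.

1. In the neighborhood of [5], for any $\tau,\beta\in(0,1)$, we obtain $\mathcal O(\sqrt nL)$ whenever the scalings of both steps satisfy $H_P(XS)\succeq0$. The bound also holds for the Kojima–Shindoh–Hara family.
2. If the neighborhood keeps $\lambda_{\max}(XS)/\lambda_{\min}(XS)$ below a constant smaller than 9, the bound holds for arbitrary scalings. Above 9, the AHO predictor may not exist.
3. For any one fixed scaling, in particular AHO, we obtain polynomial bounds from every strictly feasible point with $H_P(XS)\succeq\tau\mu I$.

Our algorithms differ from that of [5] in their correctors and step rules. We do not lower the order $\sqrt nL$ for the NT direction. When the number $m$ of constraints is much smaller than $n$, Song and Zhang [16] obtain fewer iterations with a different barrier.

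Several ideas are borrowed. Treating the eigenvalues outside a prescribed range separately is due to Ai and Zhang. Our replacement for $\kappa_\infty$ quantifies the strict antitonicity that Shida, Shindoh and Kojima [15] used to prove existence of search directions. Existence was known under $H_P(XS)\succeq0$ [15, 17] and for eigenvalue ratios up to 3 [13]; further conditions are in [18]. Estimating directions in the barrier norms is standard in potential-reduction methods, as in [7]. Our second algorithm applies target following [4] to the weighted centers studied in [12].

Section 2 fixes notation, Sect. 3 states the algorithms, and Sect. 4 analyzes them. Section 5 gives examples that explain the hypotheses, and Sect. 6 concludes.

## 2 The SDO problem and its wide neighborhoods

Let $C,A_1,\dots,A_m\in\mathcal S^n$, with the $A_i$ linearly independent, and let $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. We consider

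$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

Since $S$ determines $y$, we write points as $z=(X,S)$. Let $\mathcal F^0$ be the set of feasible pairs with $X,S\succ0$. For such a pair, put $\mu=\operatorname{Tr}(XS)/n$. The eigenvalues of $XS$ are $\lambda_i>0$, with extreme values $\lambda_{\min}$ and $\lambda_{\max}$, and we set $\ell_i=\lambda_i/\mu$. We also write $A\circ B=(AB+BA)/2$.

A direction $d=(\Delta X,\Delta S)$ is *feasible* if $\Delta S$ lies in the span of the $A_i$ and $\Delta X\in\mathcal S^n$ is orthogonal to that span. The MZ system with right-hand side $R$ is

$$H_P(\Delta X\,S+X\Delta S)=H_P(R),\qquad d\text{ feasible}.\tag1$$

Since $\langle\Delta X,\Delta S\rangle=0$, a solution satisfies

$$n\mu(z+\alpha d)=n\mu+\alpha\operatorname{Tr}R.\tag2$$

The substitution $X\mapsto PXP^T$, $S\mapsto P^{-T}SP^{-1}$ reduces (1) to the case $P=I$. It preserves the $\lambda_i$, the product $\langle\Delta X,\Delta S\rangle$ and the local norm

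$$\|d\|_z^2=\|X^{-1/2}\Delta XX^{-1/2}\|_F^2+\|S^{-1/2}\Delta SS^{-1/2}\|_F^2.$$

Fix $\tau,\beta\in(0,1)$ and $\omega\in(1,\infty]$. Define

$$\psi(\ell)=\tfrac12\operatorname{dist}(\ell,[\tau,\omega])^2,\qquad \Psi(z)=\sum_i\psi(\ell_i),\qquad \Psi_0=\tfrac12\tau^2\beta^2,$$

$$\mathcal N=\mathcal N(\tau,\omega,\beta)=\{z\in\mathcal F^0:\Psi(z)\le\Psi_0\}.$$

For $\omega=\infty$ the condition reads $\|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_F\le\tau\beta\mu$, so $\mathcal N$ is exactly the neighborhood of [5]. In general, $\mathcal N$ contains every strictly feasible point whose $\ell_i$ all lie in $[\tau,\omega]$. On $\mathcal N$,

$$\ell_-:=\tau(1-\beta)\le\ell_i\le\omega+\tau\beta=:\ell_+.\tag3$$

## 3 Search directions and algorithms

Define the *margin* $\sigma_P(z)$ as the largest real number $\sigma$ such that

$$-2\langle\Delta X,\Delta S\rangle\ge\sigma\lambda_{\min}\|d\|_z^2\tag4$$

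for all symmetric pairs $d$, feasible or not, with $H_P(\Delta X\,S+X\Delta S)=0$. If the margin is positive, the square system (1) has trivial kernel and hence a unique solution.

The right-hand sides of the predictor and the corrector are

$$R^p=-XS,\qquad R^c=XS\big(\zeta I-\psi'(XS/\mu)\big),\qquad \zeta=\frac1n\sum_i\ell_i\psi'(\ell_i).$$

Here $\psi'$ acts on the eigenvalues of the diagonalizable matrix $XS/\mu$. Note that $\operatorname{Tr}R^c=0$.

> **Algorithm 1** (variable scaling)
>
> **Input:** $\varepsilon>0$ and $z\in\mathcal N$. Repeat the following steps.
>
> **Predictor.** Choose a scaling and solve (1) with $R^p$. Take the largest $\alpha\in[0,1-\varepsilon/(n\mu)]$ such that the segment from $z$ to $z+\alpha d$ lies in $\mathcal N$. Set $z\leftarrow z+\alpha d$, and stop if $n\mu\le\varepsilon$.
>
> **Corrector.** Choose a scaling at the new point and solve (1) with $R^c$. Among the $\eta\in[0,1]$ with $z+\eta d\in\mathcal N$, take one that minimizes $\Psi(z+\eta d)$. Set $z\leftarrow z+\eta d$.

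Both step lengths exist, because $\{z\in\mathcal N:n\mu\ge\varepsilon\}$ is closed by (3).

The second algorithm keeps one scaling throughout, so we state it in the scaled variables, where $P=I$. For symmetric $Y$ and $E$ put

$$|Y|_z=\|S^{1/2}YX^{1/2}\|_F,\qquad |E|_z^*=\max\{\langle E,Y\rangle:Y\in\mathcal S^n,\ |Y|_z\le1\}.$$

For $\bar\omega\ge2$, call $W\in\mathcal S^n$ an *$\bar\omega$-target* of $z\in\mathcal F^0$ if

$$\operatorname{Tr}W=n\mu,\qquad \tau\mu I\preceq W\preceq\bar\omega\mu I,\qquad |X\circ S-W|_z^*\le\theta\sqrt\mu,\quad\text{where }\theta=\frac{\tau}{400\sqrt{\bar\omega}}.\tag5$$

If $\tau\mu I\preceq X\circ S\preceq\bar\omega\mu I$, then $X\circ S$ is itself a target. For $\bar\omega=n$ the upper bound is automatic. Thus the points having an $n$-target form an enlargement of the one-sided neighborhood $X\circ S\succeq\tau\mu I$, which is of the type used in [6].

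> **Algorithm 2** (fixed scaling)
>
> **Input:** $\varepsilon>0$, $\tau\in(0,1)$, $2\le\omega\le\omega_0<\infty$, and $z\in\mathcal F^0$ with $\tau\mu I\preceq X\circ S\preceq\omega_0\mu I$. Set $W=X\circ S$. For $k=0,1,\dots$, while $n\mu>\varepsilon$:
>
> 1. Put
> $$\delta_k=\frac{\tau^{3/2}}{1200\sqrt{n\omega_k}},\qquad \widehat W=(1-\delta_k)W+\delta_k\mu I,\qquad \omega_{k+1}=\max\{\omega,(1-\delta_k/2)\omega_k\}.$$
> 2. Solve (1) with $R=-\widehat W$ for $d^p$, and with $R=\widehat W-X\circ S$ for $d^c$.
> 3. Choose $\alpha\in[\delta_k,1)$ such that $z^+=z+d^c+\alpha d^p$ lies in $\mathcal F^0$ and has an $\omega_{k+1}$-target $W^+$. Replace $(z,W)$ by $(z^+,W^+)$.

Lemma 7 shows that $\alpha=\delta_k$ with $W^+=(1-\delta_k)\widehat W$ is always allowed. Any longer step to a point of $\mathcal F^0$ with $\tau\mu^+I\preceq X^+\circ S^+\preceq\omega_{k+1}\mu^+I$ is also allowed. Neither choice requires evaluating the dual norm.

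## 4 Analysis of the algorithms

### 4.1 Technical lemmas

Every symmetric $\Delta X$ equals $X\circ Y$ for a unique symmetric $Y$. Put

$$Q(Y)=\langle X\circ Y,S\circ Y\rangle=\tfrac12|Y|_z^2+\tfrac12\langle X\circ S,Y^2\rangle.\tag6$$

Let $Z=X^{1/2}SX^{1/2}$ and $T=X^{-1/2}YX^{1/2}$. Split $T=U+K$ into its symmetric and skew-symmetric parts. Direct multiplication gives $U=X^{-1/2}(X\circ Y)X^{-1/2}$ and

$$\|Y\|_F^2=\operatorname{Tr}T^2=\|U\|_F^2-\|K\|_F^2,\qquad |Y|_z^2=\operatorname{Tr}(ZTT^T),\qquad Q(Y)=\operatorname{Tr}(ZTU).\tag7$$

In particular, $\|K\|_F\le\|U\|_F$.

**Lemma 1** *For all $X,S\succ0$ and every nonsingular $P$,*

$$\sigma_P(z)\ge\max\left\{\frac12\Big(1+\frac{h}{\lambda_{\min}}\Big),\ \frac18\Big(9-\frac{\lambda_{\max}}{\lambda_{\min}}\Big)\right\},$$

*where $h$ is the smallest eigenvalue of $H_P(XS)$.*

*Proof* We may take $P=I$. Suppose $\Delta X\circ S+X\circ\Delta S=0$, and write $\Delta X=X\circ Y$. Then

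$$-\langle\Delta X,\Delta S\rangle=-\langle Y,X\circ\Delta S\rangle=\langle Y,S\circ\Delta X\rangle=Q(Y).$$

Testing $X\circ S$ on a real eigenvector of $XS$ shows that $h\le\lambda_{\min}$. By (6) and (7),

$$Q(Y)\ge\frac{\lambda_{\min}}2\big(\|U\|_F^2+\|K\|_F^2\big)+\frac h2\big(\|U\|_F^2-\|K\|_F^2\big)\ge\frac{\lambda_{\min}+h}2\|U\|_F^2.$$

For the second bound, work in an orthonormal eigenbasis of $Z$ and put $e_i=\lambda_i-\lambda_{\min}\ge0$. Since $\operatorname{Tr}(TU)=\|U\|_F^2$,

$$\begin{aligned}Q(Y)-\lambda_{\min}\|U\|_F^2&=\sum_{i,j}e_i(U_{ij}+K_{ij})U_{ij}\\&\ge\sum_{i<j}|e_i-e_j|\big(U_{ij}^2-|K_{ij}U_{ij}|\big)\\&\ge-\frac{\lambda_{\max}-\lambda_{\min}}4\sum_{i<j}K_{ij}^2\ \ge\ -\frac{\lambda_{\max}-\lambda_{\min}}8\|U\|_F^2.\end{aligned}$$

Interchanging $X$ and $S$ gives the same two bounds on $-\langle\Delta X,\Delta S\rangle$ with $S^{-1/2}\Delta SS^{-1/2}$ in place of $U$. Adding the primal and dual bounds proves the lemma. □

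Choose a nonsingular $G$ with $X=GVG^T$ and $S=G^{-T}VG^{-1}$, where $V=\operatorname{diag}(\sqrt{\lambda_i})$. For a symmetric pair $d$ put

$$B=V^{-1/2}G^{-1}\Delta XG^{-T}V^{-1/2},\qquad B'=V^{-1/2}G^T\Delta S\,GV^{-1/2},\qquad a_i=B_{ii}+B'_{ii}.$$

Then

$$\|d\|_z^2=\|B\|_F^2+\|B'\|_F^2,\qquad \langle\Delta X,\Delta S\rangle=\operatorname{Tr}(BVB'V),\qquad \operatorname{Tr}(\Delta X\,S+X\Delta S)=\sum_i\lambda_ia_i.$$

Both $R^p$ and $R^c$ have the form $G\operatorname{diag}(r)G^{-1}$.

**Lemma 2** *Let $0<\sigma\le1$ and $\sigma_P(z)\ge\sigma$. The solution of (1) with $R=G\operatorname{diag}(r)G^{-1}$ satisfies*

$$\sum_i\lambda_ia_i=\sum_ir_i,\qquad \sum_ir_ia_i\ge\frac12\max\Big\{\sum_i\frac{r_i^2}{\lambda_i},\ \sigma\lambda_{\min}\|d\|_z^2\Big\}.$$

*Proof* The equality is the trace of (1). Let $d_0$ be the pair with $B=B'=\operatorname{diag}(r_i/(2\lambda_i))$. It satisfies $\Delta X\,S+X\Delta S=R$, so (4) applies to $d-d_0$. The two components of $d$ are orthogonal, so expanding (4) gives

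$$\sum_ir_ia_i\ge\frac12\sum_i\frac{r_i^2}{\lambda_i}+\sigma\lambda_{\min}\|d-d_0\|_z^2.$$

This proves the first lower bound. For the second, use $\frac12\sum_ir_i^2/\lambda_i\ge\lambda_{\min}\|d_0\|_z^2$ and $\|d_0\|_z^2+\|d-d_0\|_z^2\ge\frac12\|d\|_z^2$. □

The next lemma does not involve the scaling. It works with the reciprocals of the eigenvalues, so large eigenvalues do no harm when $\omega=\infty$.

**Lemma 3** *There is $c_0\ge1$, depending only on $\tau,\omega,\beta$, with the following property. If $z\in\mathcal N$ and $d$ is any symmetric pair with $\|d\|_z\le1/2$, then both components of $z+d$ are positive definite, and*

$$\sum_i\psi\Big(\frac{\lambda_i(z+d)}{\mu(z)}\Big)\le\Psi(z)+\sum_i\ell_i\psi'(\ell_i)a_i+c_0\|d\|_z^2,\qquad \Big|\sum_i\ell_i\psi'(\ell_i)a_i\Big|\le c_0\|d\|_z.$$

*Proof* Positive definiteness is immediate. Normalize $\mu(z)=1$. The numbers $\lambda_i(z+d)^{-1/2}$ are the singular values $s_i$ of

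$$N=(I+B)^{-1/2}V^{-1}(I+B')^{-1/2}.$$

Put $F=N-V^{-1}$. For $|x|\le1/2$ we have $|(1+x)^{-1/2}-1|\le|x|$ and $|(1+x)^{-1/2}-1+x/2|\le x^2$. Together with (3), this gives

$$\|F\|_F\le2\ell_-^{-1/2}\|d\|_z,\qquad \big\|F+\tfrac12(BV^{-1}+V^{-1}B')\big\|_F\le2\ell_-^{-1/2}\|d\|_z^2.\tag8$$

If $\omega=\infty$, let $f(w)=\psi(w^{-2})$ and $f(0)=0$; this function vanishes near the origin. If $\omega<\infty$, use the same formula for $|w|\ge w_0=(3\ell_+)^{-1/2}$, and continue it on $[-w_0,w_0]$ by the even quadratic with matching value and slope. The modification does not affect the values we need, because $\lambda_i(z+d)\le9\ell_+/4$. In either case $f$ is even, and $f'$ has a Lipschitz constant $c_f$ depending only on $\tau,\omega,\beta$.

The function $\varphi(w)=c_fw^2/2-f(w)$ is even and convex. By Fan's inequality, the absolute values of the diagonal entries of a matrix are weakly majorized by its singular values [9, Chapter 9]. With $w_i=\ell_i^{-1/2}$, it follows that

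$$\sum_i\varphi(s_i)\ge\sum_i\varphi(N_{ii})\ge\sum_i\big(\varphi(w_i)+\varphi'(w_i)F_{ii}\big).$$

Since $\sum_is_i^2=\sum_iw_i^2+2\sum_iw_iF_{ii}+\|F\|_F^2$, we obtain

$$\sum_if(s_i)\le\Psi(z)+\sum_if'(w_i)F_{ii}+\tfrac12c_f\|F\|_F^2.\tag9$$

Now $\sum_i\psi'(\ell_i)^2=2\Psi(z)\le1$. Whenever $\psi'(\ell_i)\ne0$, we have $\ell_i\le\tau$ if $\omega=\infty$, and $\ell_i\le\ell_+$ otherwise. Hence the vectors with entries $\ell_i\psi'(\ell_i)$ and $f'(w_i)=-2\ell_i^{3/2}\psi'(\ell_i)$ have Euclidean norms bounded in terms of $\tau,\omega,\beta$.

The first assertion follows by substituting (8) into (9) and using $-\frac12w_if'(w_i)=\ell_i\psi'(\ell_i)$. The second follows from $\|a\|_2\le\sqrt2\|d\|_z$. □

### 4.2 The predictor step

In this subsection and the next, the scaling has margin at least $\sigma\in(0,1]$.

**Lemma 4** *Let $z\in\mathcal N$ satisfy $\Psi(z)\le(1-s)\Psi_0$ with $s\in(0,1]$, and let $d$ be the predictor direction. Then $z+\alpha d\in\mathcal N$ whenever*

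$$0\le\alpha\le c_1s\sqrt{\sigma/n},\qquad c_1=\frac{\Psi_0\sqrt{\ell_-}}{10c_0}.$$

*Proof* Here $r_i=-\lambda_i$. Lemma 2 first gives $\sum_ir_ia_i=n\mu$, and then $\|d\|_z^2\le2n/(\sigma\ell_-)$. Put

$$\hat d=\Big(\alpha\Delta X,\ \frac\alpha{1-\alpha}(S+\Delta S)\Big).$$

The pair $z+\hat d$ is $z+\alpha d$ with its second component divided by $1-\alpha$. By (2), $\mu(z+\alpha d)=(1-\alpha)\mu$, so

$$\Psi(z+\alpha d)=\sum_i\psi\big(\lambda_i(z+\hat d)/\mu\big).$$

As $\alpha\le1/2$,

$$\|\hat d\|_z\le2\alpha(\|d\|_z+\sqrt n)\le5\alpha\sqrt{\frac n{\sigma\ell_-}}\le\frac{s\Psi_0}{2c_0}\le\frac12.$$

Lemma 3 gives positive definiteness and $\Psi(z+\alpha d)\le\Psi(z)+2c_0\|\hat d\|_z\le\Psi_0$. □

### 4.3 The corrector step

**Lemma 5** *There is $c_2\in(0,1)$, depending only on $\tau,\omega,\beta$, such that the corrector from any $z\in\mathcal N$ preserves $\mu$ and ends at a point $z^+$ with $\Psi(z^+)\le(1-c_2\sigma)\Psi(z)$.*

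*Proof* By (2), $\mu$ is preserved. Put $g_i=\psi'(\ell_i)$, so that $r_i=\lambda_i(\zeta-g_i)$. Define

$$D=-\sum_i\ell_ig_ia_i,\qquad v=\sum_i\ell_i(g_i-\zeta)^2=\sum_i\ell_ig_i^2-n\zeta^2.$$

Lemma 2 gives $\sum_i\ell_ia_i=0$, so $D=\sum_ir_ia_i/\mu$. By Lemma 2 and the second inequality of Lemma 3, which is homogeneous in $d$,

$$D\ge\tfrac12v,\qquad \tfrac12\sigma\ell_-\|d\|_z^2\le D\le c_0\|d\|_z.$$

Thus $\eta=\sigma\ell_-/(4c_0)$ satisfies $\eta\|d\|_z\le1/2$, and Lemma 3 yields

$$\Psi(z+\eta d)\le\Psi(z)-\eta D+\frac{2c_0\eta^2D}{\sigma\ell_-}=\Psi(z)-\frac{\eta D}2\le\Psi(z)-\frac{\eta v}4.\tag{10}$$

It remains to bound $v$ from below. Let $\xi=\max\{\tau/(1-\tau),\ \omega/(\omega-1)\}$, omitting the second entry if $\omega=\infty$. If $g_i<0$ then $\ell_i<\tau$, and if $g_i>0$ then $\ell_i>\omega$. Therefore $\ell_i|g_i|\le\xi(\ell_i-1)g_i$ for every $i$.

We have $\sum_i(\ell_i-1)=0$ and $\sum_i(\ell_i-1)^2/\ell_i=\sum_i\ell_i^{-1}-n\le n/\ell_-$. The Cauchy–Schwarz inequality now gives

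$$n|\zeta|\le\xi\sum_i(\ell_i-1)(g_i-\zeta)\le\xi\sqrt{nv/\ell_-}.$$

Consequently,

$$2\ell_-\Psi(z)\le\sum_i\ell_ig_i^2=v+n\zeta^2\le(1+\xi^2/\ell_-)v.$$

With (10), this proves the lemma for $c_2=\ell_-^3/\big(8c_0(\ell_-+\xi^2)\big)$. □

### 4.4 Steps with a fixed scaling

For Algorithm 2, $X\circ S$ need not be positive semidefinite and the eigenvalue ratio may exceed 9. The target supplies the control that Lemma 1 no longer gives. Condition (5) is unchanged if $S$ and $W$ are multiplied by the same positive number, so we normalize $\mu=1$.

**Lemma 6** *Let $z\in\mathcal F^0$ have $\mu=1$ and an $\bar\omega$-target $W$. Then $\tau/2\le\lambda_i\le2\bar\omega$ for all $i$. For $P=I$ and every symmetric $R$, system (1) has a unique solution, and*

$$\max\big\{\|X^{-1/2}\Delta XX^{-1/2}\|_F,\ \|S^{-1/2}\Delta SS^{-1/2}\|_F\big\}\le4\sqrt{2/\tau}\,|R|_z^*.$$

*Proof* Put $E=X\circ S-W$. Let $e$ be a unit eigenvector of $Z$ for $\lambda_i$, and solve $X\circ Y=X^{1/2}ee^TX^{1/2}$. The solution of a Lyapunov equation with $X\succ0$ and positive semidefinite right-hand side is positive semidefinite, so $Y\succeq0$. In (7) we have $U=ee^T$, whence

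$$\operatorname{Tr}Y=1,\qquad \langle X\circ S,Y\rangle=\langle S,X\circ Y\rangle=\lambda_i,\qquad |Y|_z^2\le2\lambda_{\max}.$$

Since $\langle W,Y\rangle\in[\tau,\bar\omega]$,

$$\tau-\theta\sqrt{2\lambda_{\max}}\le\lambda_i\le\bar\omega+\theta\sqrt{2\lambda_{\max}}.$$

As $\lambda_{\max}\ge1$, we have $\theta\sqrt{2\lambda_{\max}}\le\lambda_{\max}/2$. Hence $\lambda_{\max}\le2\bar\omega$, and then $\lambda_{\min}\ge\tau-2\theta\sqrt{\bar\omega}\ge\tau/2$.

For any symmetric $Y$, the factorization

$$S^{1/2}Y^2X^{1/2}=(S^{1/2}YX^{1/2})(X^{-1/2}S^{-1/2})(S^{1/2}YX^{1/2})$$

shows that $|Y^2|_z\le|Y|_z^2/\sqrt{\lambda_{\min}}$. Since $W\succeq0$, (6) gives

$$Q(Y)\ge\tfrac12|Y|_z^2+\tfrac12\langle E,Y^2\rangle\ge\tfrac12\big(1-\theta\sqrt{2/\tau}\big)|Y|_z^2\ge\tfrac14|Y|_z^2.$$

Let $d$ solve (1), and write $\Delta X=X\circ Y$. Pairing (1) with $Y$ gives

$$\langle R,Y\rangle=Q(Y)+\langle\Delta X,\Delta S\rangle=Q(Y).$$

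Hence $|Y|_z\le4|R|_z^*$. By (7), $\|U\|_F\le|Y|_z/\sqrt{\lambda_{\min}}$, which proves the bound for $\Delta X$. The bound for $\Delta S$ follows by interchanging $X$ and $S$, which changes neither $Q$ nor $|\cdot|_z$. The case $R=0$ shows that the square system (1) is nonsingular. □

**Lemma 7** *If $W$ is an $\omega_k$-target of $z$, then $\alpha=\delta_k$ and $W^+=(1-\delta_k)\widehat W$ are admissible in Step 3 of Algorithm 2.*

*Proof* Take $\mu=1$ and $\bar\omega=\omega_k$, and write $\delta=\delta_k=\frac13\theta\sqrt{\tau/n}$. The direction $d=d^c+\delta d^p$ has right-hand side

$$R=W^+-X\circ S=-(1-\delta)^2E-\delta\,X\circ S+\delta(1-\delta)(I-X\circ S).$$

Let $J=S^{1/2}X^{1/2}$. For symmetric $Y$,

$$\langle X\circ S,Y\rangle=\langle J,S^{1/2}YX^{1/2}\rangle,\qquad \operatorname{Tr}Y=\langle J^{-T},S^{1/2}YX^{1/2}\rangle.$$

Therefore $|X\circ S|_z^*\le\|J\|_F=\sqrt n$, and

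$$|I-X\circ S|_z^*\le\|J^{-T}-J\|_F=\Big(\sum_i\lambda_i^{-1}-n\Big)^{1/2}\le\sqrt{2n/\tau}.$$

It follows that $|R|_z^*\le2\theta$. By Lemma 6, both scaled components of $d$ have norm at most $u=8\theta\sqrt{2/\tau}\le1/2$. Thus $X^+\succeq X/2$ and $S^+\succeq S/2$. Since $|Y|_z^2=\operatorname{Tr}(SYXY)$ is monotone in $X$ and in $S$, we get $|\cdot|_{z^+}^*\le2|\cdot|_z^*$.

Next, $X^+\circ S^+-W^+=\Delta X\circ\Delta S$. For symmetric $Y$,

$$\langle\Delta X\circ\Delta S,Y\rangle=\operatorname{Tr}\big[(S^{1/2}YX^{1/2})(X^{-1/2}\Delta XX^{-1/2})J^T(S^{-1/2}\Delta SS^{-1/2})\big]\le\sqrt{2\omega_k}\,u^2|Y|_z.$$

By (2), $\mu^+=1-\delta$. Hence

$$|X^+\circ S^+-W^+|_{z^+}^*\le2\sqrt{2\omega_k}\,u^2=\frac{256\sqrt2}{400}\,\theta\le\theta\sqrt{\mu^+}.$$

Replacing $\omega_k$ by $\omega_{k+1}\le\omega_k$ does not decrease $\theta$. Finally, $\operatorname{Tr}W^+=n\mu^+$, and the eigenvalues of $W^+/\mu^+=\widehat W$ lie between $\tau$ and

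$$(1-\delta)\omega_k+\delta\le(1-\delta/2)\omega_k\le\omega_{k+1}.$$

All conditions in (5) therefore hold. □

### 4.5 Iteration bounds

**Theorem 1** *Let $\tau,\beta\in(0,1)$ and $\omega\in(1,\infty]$, and start Algorithm 1 in $\mathcal N(\tau,\omega,\beta)$. If every scaling has margin at least $\sigma\in(0,1]$ at the point where it is used, then the algorithm reaches $\operatorname{Tr}(XS)\le\varepsilon$ in $\mathcal O(\sigma^{-3/2}\sqrt nL)$ iterations. In particular, it takes*

$$\mathcal O\Big(\sqrt n\,\ln\frac{\operatorname{Tr}(X^0S^0)}{\varepsilon}\Big)$$

*iterations in each of the following cases:*

*(i) $\omega=\infty$ and every scaling satisfies $H_P(XS)\succeq0$, as all commutative scalings do;*

*(ii) $\omega+\tau\beta<9\tau(1-\beta)$ and the scalings are arbitrary nonsingular matrices.*

*The implied constants depend only on $\tau,\omega,\beta$.*

*Proof* By Lemma 5, every corrector preserves $\mu$ and ends with $\Psi\le(1-c_2\sigma)\Psi_0$. By Lemma 4, every predictor after the first either terminates the algorithm or has step length at least $c_1c_2\sigma^{3/2}/\sqrt n$. A predictor multiplies $\mu$ by $1-\alpha\le e^{-\alpha}$. The number of iterations is therefore at most

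$$2+\frac{\sqrt nL}{c_1c_2\sigma^{3/2}}.$$

Lemma 1 allows $\sigma=1/2$ in case (i). Together with (3), it allows $\sigma=(9-\ell_+/\ell_-)/8$ in case (ii). □

If $\omega/\tau<9$, case (ii) applies for all sufficiently small $\beta$. For example, for each fixed $\gamma<4/5$ it gives an $\mathcal O(\sqrt nL)$ AHO method whose neighborhood contains every strictly feasible point with $\|X^{1/2}SX^{1/2}-\mu I\|_2\le\gamma\mu$.

**Remark** The bound in case (i) also holds for the Kojima–Shindoh–Hara directions [7]. These are feasible directions satisfying

$$(\Delta X+K)S+X(\Delta S+K')=R,$$

where $K,K'$ are skew-symmetric and $\langle K,K'\rangle\ge0$. For a symmetric pair satisfying this equation with $R=0$, put

$$M=X^{-1/2}(\Delta X+K)S^{1/2}=-X^{1/2}(\Delta S+K')S^{-1/2}.$$

Pairing the two expressions gives $\|M\|_F^2\le-\langle\Delta X,\Delta S\rangle$. The two scaled components of $d$ are the symmetric parts of $MS^{-1/2}X^{-1/2}$ and $-S^{-1/2}X^{-1/2}M$. Each has squared norm at most $\|M\|_F^2/\lambda_{\min}$, so (4) holds with $\sigma=1$. The skew-symmetric terms do not affect traces, so (2) and Lemmas 2–5 apply unchanged.

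**Theorem 2** *For any fixed nonsingular scaling, Algorithm 2 is well defined, its iterates satisfy $\lambda_{\min}\ge\tau\mu/2$, and it terminates in*

$$\mathcal O\big(\tau^{-3/2}\sqrt n\,(\sqrt{\omega_0}+\sqrt\omega\,L)\big)$$

*iterations, with an absolute implied constant. In particular, fix $\tau$ and let the starting point be any $z^0\in\mathcal F^0$ with $H_P(X^0S^0)\succeq\tau\mu(z^0)I$. The choice $\omega=\omega_0=n$ gives $\mathcal O(nL)$ iterations. The choice $\omega_0=n$ with a constant $\omega\in[2,n]$ gives $\mathcal O(n+\sqrt nL)$ iterations.*

*Proof* Lemmas 6 and 7 prove the first two assertions by induction. By (2), iteration $k$ multiplies $\mu$ by $1-\alpha\le1-\delta_k$. As long as $\omega_{k+1}>\omega$,

$$\sqrt{\omega_{k+1}}\le(1-\delta_k/4)\sqrt{\omega_k}=\sqrt{\omega_k}-\frac{\tau^{3/2}}{4800\sqrt n}.$$

Thus $\omega_k=\omega$ after $\mathcal O(\tau^{-3/2}\sqrt{n\omega_0})$ iterations. At most $\lceil1200\,\tau^{-3/2}\sqrt{n\omega}\,L\rceil$ further iterations are then needed. □

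## 5 Examples

The first example shows that 9 cannot be increased in Theorem 1(ii). With $\omega=\infty$, it also shows that Theorem 1(i) needs some condition on the scalings.

**Proposition 1** *Let $0<\tau<1<\omega\le\infty$ with $\omega/\tau>9$. There are an SDO problem and a strictly feasible point, with all $\ell_i\in[\tau,\omega]$, at which the AHO predictor system has no solution.*

*Proof* Choose $\rho\in(9,\omega/\tau)$ and put

$$Z=\tau\operatorname{diag}(\rho,1,1),\qquad T=\begin{pmatrix}s&-t&-t\\3t&1&0\\3t&0&-1\end{pmatrix},\qquad t=\sqrt{\frac{2+\rho s^2}{2(\rho-3)}}.$$

For $s=0$, the characteristic polynomial of $T$ is $x(x^2-1+6t^2)$, and $6t^2=6/(\rho-3)<1$. Hence $T$ has three distinct real eigenvalues for some small $s>0$, which we fix.

Diagonalize $T$ and take the polar decomposition of the diagonalizing matrix. This gives $T=X^{-1/2}YX^{1/2}$ with $X\succ0$ and $Y$ symmetric. Set $S=X^{-1/2}ZX^{-1/2}$. By (7),

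$$Q(Y)=\tau\big(2+\rho s^2-2(\rho-3)t^2\big)=0,\qquad\text{while}\qquad \langle X\circ S,Y\rangle=\operatorname{Tr}(ZT)=\tau\rho s\ne0.$$

Append the diagonal blocks $I_k$, $\nu I_k$ and $0$ to $X$, $S$ and $Y$, respectively, where $\nu=(k+3-\tau(\rho+2))/k$. Then $\mu=1$, and for large $k$ all eigenvalues of $XS$ lie in $[\tau,\omega]$.

Take $m=1$, $A_1=S\circ Y$, $b_1=\langle A_1,X\rangle$ and $C=S$. A feasible direction has $\langle A_1,\Delta X\rangle=0$ and $\Delta S=cA_1$ for some scalar $c$. Therefore

$$\langle Y,\Delta X\circ S+X\circ\Delta S\rangle=\langle A_1,\Delta X\rangle+cQ(Y)=0.$$

The right-hand side $-X\circ S$ is not orthogonal to $Y$, so the system is inconsistent. □

The second example explains why Algorithm 2 may leave the set $H_P(XS)\succeq\tau\mu I$. Let

$$X=S=I_2,\qquad m=1,\qquad A_1=\operatorname{diag}(1,2),\qquad P=\begin{pmatrix}1&t\\0&1\end{pmatrix}.$$

The predictor direction is $\Delta X=\operatorname{diag}(-2,1)/5$, $\Delta S=-3A_1/5$. After a step of length $\alpha$, the smallest eigenvalue of $H_P(XS)$ is

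$$1-\alpha-\tfrac6{25}\alpha^2\sqrt{1+t^2}.$$

Keeping it nonnegative forces $\alpha=\mathcal O(t^{-1/2})$ as $t\to\infty$. Without the enlargement (5), the predictor step thus has no lower bound in terms of $n$, even from a central point.

## 6 Concluding remarks

The factor $\kappa_\infty$ is not needed for path following in the wide neighborhood: $\mathcal O(\sqrt nL)$ iterations suffice uniformly over all scalings with $H_P(XS)\succeq0$. For unrestricted MZ scalings, the same order holds at every fixed eigenvalue ratio below 9, and the directions can fail to exist above it.

For AHO with no upper eigenvalue bound at any stage, we have proved $\mathcal O(nL)$ and not $\mathcal O(\sqrt nL)$. The loss comes from the factor $\sqrt{\lambda_{\max}}$ in Sect. 4.4, and we leave open whether it can be removed. All results assume exact arithmetic, and no numerical experiments were carried out.
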